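\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algpseudocode,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bR}{\mathbf R}
\newcommand{\bC}{\mathbf C}
\newcommand{\W}{\mathcal W}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CG}{{\tt CG}}
\newcommand{\cCG}{{\tt cCG}}

\title{A Faber--Manteuffel theorem for cooperating agents:\\
the linear systems permitting optimal block methods with short recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the matrices $A$ for which a bounded number of cooperating agents can solve $Ax=b$, for every $b$, by an optimal method with a short recurrence. For one agent and three terms, the Faber--Manteuffel theorem says that $A$ must be normal with collinear eigenvalues. Here the first agent is assisted by helpers whose initial residues may be chosen freely. We prove that a block three-term recurrence of bounded width exists if and only if, up to a perturbation of bounded rank, $A$ is unitarily similar to a direct sum of matrices of bounded size that lie on an algebraic curve of bounded degree. All bounds are independent of the dimension. If the eigenspaces of $A$ have bounded dimension, multiple recursions with arbitrary matrix gains and bounded memory give no further matrices. For normal matrices, the number of agents needed is exactly the degree of the curve in each of the variables $z,\bar z$.
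\end{abstract}

\section{Introduction}

Cooperation between iterative processes offers an alternative to splitting a large computation into pieces. In the cooperative conjugate gradient (\cCG) method of Bhaya, Bliman, Niedu and Pazos \cite{BBNP}, $p$ agents work on the same symmetric positive definite system $Ax=b$ from different initial conditions, and the scalar gains of the conjugate gradient (\CG) method become matrices. The two properties that make \CG\ valuable survive. Each estimate is optimal over all directions generated so far, and new directions are obtained by a short recurrence.

Algebraically, \cCG\ is the block method of O'Leary \cite{OL}. There is, however, a difference of viewpoint. When a block method is applied to $p$ right-hand sides, the whole starting block is imposed. When $p$ agents share one system, a single initial residue is imposed, and the others are design parameters. We ask how far this freedom extends the class of systems that can be solved in the manner of \CG.

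For one agent the question was raised by Golub and answered by Faber and Manteuffel \cite{FM}; see \cite{LS} for its history. Multiple recursions also cover unitary matrices \cite{Gr} and low-rank perturbations of Hermitian and unitary matrices \cite{BM,BMV}. A block version for unitary matrices is given in \cite{RV}. Closest to the present work are the block tridiagonal reductions of Elsner and Ikramov \cite{EI} and of Huhtanen \cite{Hu} for normal matrices, which have bounded width when the spectrum lies on a curve of low degree, and those of Bevilacqua, Del Corso and Gemignani \cite{BDG} for perturbed normal matrices. These are sufficient conditions. We know of no converse for general matrices and $p\geq2$.

More specifically, three mechanisms allow several agents to succeed where a single three-term recurrence fails: a spectrum on a curve, a splitting into small blocks, and a perturbation of low rank. Our main result is that every example is a combination of these three. The proof first extracts from the recurrence a Hermitian matrix that commutes with $A$ up to bounded rank. It then removes this defect by closing a feedback loop of bounded order around the Hermitian matrix. The feedback is obtained from a theorem of Witt on quadratic forms.

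Section \ref{se2} recalls the result for one agent. Section \ref{se3} treats two agents by examples, states the classification and proves sufficiency. Necessity is proved in Section \ref{se4}. Section \ref{se5} counts the agents needed for a normal matrix, and Section \ref{se6} concludes. Exact arithmetic is assumed throughout.

\paragraph{Notation}
An arbitrary inner product on $\C^n$ is fixed. Coordinates are orthonormal for it, so that the adjoint $A^*$ is the conjugate transpose. A fixed preconditioner may be absorbed in $A$. We write $A=H_1+iH_2$ with $H_1,H_2$ Hermitian.

A \emph{word} is a product of factors $A$ and $A^*$, the empty word being $I$. The span of the words of length less than $k$ is $\W_k=\W_k(A)$, and $\W_kR$ is the span of the columns of all $WR$ with $W\in\W_k$. For a rational matrix function we put $G^\sharp(z)\doteq G(\bar z)^*$.

A quantity is \emph{bounded} if it is at most a function of the integer parameters of the statement under consideration. Such a bound never depends on $n$ or $A$.

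\section{The Single-Agent Case}
\label{se2}

Let $r=Ax_0-b$. An optimal method for one agent searches in $x_0+\Span\{r,Ar,\dots,A^{k-1}r\}$, and builds an orthogonal basis of this Krylov space as it goes.

\begin{thm}[Faber--Manteuffel \cite{FM,LS}]
\label{thFM}
Let $A$ be nonsingular, with minimal polynomial of degree greater than $3$. The orthogonal Krylov basis obeys a three-term recurrence for every $r$ if and only if $A$ is normal and its eigenvalues lie on a line.
\end{thm}

In the language used below, $A$ is then a direct sum of $1\times1$ blocks lying on a curve of degree one, with no perturbation. Theorem \ref{thFM} is recalled for comparison only.

\section{Statement of the Classification}
\label{se3}

The following definition retains only the search spaces of a cooperative method.

\begin{defn}[Cooperative scheme]
\label{defS}
A \emph{scheme with $p$ agents and memory $m$} for $(A,r)$ is a chain of subspaces $0=F_0\subset F_1\subset\cdots$ of $\C^n$ such that $r\in F_1$ and, for all $k$,
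\begin{equation}
\label{scheme}
AF_k\subset F_{k+1},\qquad \dim F_{k+1}\leq\dim F_k+p,\qquad \dim(F_k+A^*F_k)\leq\dim F_k+m\ .
\end{equation}
It is a \emph{three-term scheme} if $A^*F_k\subset F_{k+1}$ for all $k$. In that case one may take $m=p$.
\end{defn}

Let $\Pi_k$ be the orthogonal projector onto $F_k$, and let $D_k$ be an orthonormal basis of $F_{k+1}\cap F_k^\perp$. The columns of $D_k$ are the directions of the agents at step $k$. Since $F_k$ contains the $k$-th Krylov space of $r$, the best estimate in $x_0+F_k$ is at least as good as that of the optimal single-agent method. For \cCG, $F_k$ is the block Krylov space of the initial residues. The definition also allows new directions of any other origin.

The last condition in \eqref{scheme} expresses a short recurrence in the sense of multiple recursions \cite{BM}. Suppose that $AD_j$ is orthogonalized against the past using only a stored subspace $S_j\subset F_j$ of dimension at most $m$, updated with arbitrary gains:
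\[
\range \Pi_jAD_j\subset S_j,\qquad S_{j+1}\subset S_j+\range D_j\ .
\]
Then $\range\Pi_kAD_j\subset S_k$ for all $j\geq k$. If the chain reaches $\C^n$, it follows that $\rank\Pi_kA(I-\Pi_k)\leq m$, which is the condition in question. For a nonderogatory $A$, the chain reaches $\C^n$ for an open dense set of $r$. Conversely, given a scheme, the spaces $S_k=\range\Pi_kA(I-\Pi_k)$ provide such a recursion.

\subsection{The two-agent case}

Each of the following examples has a three-term scheme with two agents for every $r$.

\paragraph{$\bullet$ A curve.}
Let $A$ be normal, with spectrum on an ellipse that is not a circle. Then $A^{*2}$ is a linear combination of $A^2,AA^*,A,A^*,I$. Take
\[
F_k=\Span\{A^jr:j<k\}+\Span\{A^jA^*r:j<k-1\}\ .
\]
The helper joins one step late, with the direction $A^*r$.

\paragraph{$\bullet$ Small blocks.}
Let $A=P+S$, where $P=\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$ and $S=\left(\begin{smallmatrix}0&B\\-B^*&0\end{smallmatrix}\right)$. Since $PS=S(I-P)$, one may take $F_k=\Span\{S^jr,S^jPr:j<k\}$. The singular value decomposition of $B$ splits $A$ into scalars and nonnormal blocks $\left(\begin{smallmatrix}1&s\\-s&0\end{smallmatrix}\right)$. These blocks lie on a line in $\C^{2\times2}$.

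\paragraph{$\bullet$ Low rank.}
Let $A=H+iuu^*$ with $H$ Hermitian. The helper starts with the residue $u$, and $F_k$ is the block Krylov space of $(r\ \ u)$.

\subsection{The general case}

We say that a set of $s\times s$ complex matrices \emph{lies on a curve of degree $\delta$} if, for each pair of the $2s^2$ real coordinates, some nonzero real polynomial of degree at most $\delta$ in these two coordinates vanishes on the set.

\begin{defn}[Type of a matrix]
The matrix $A$ is \emph{of type $\delta$} if
\begin{equation}
\label{type}
A=Q\diag(M_1,\dots,M_N)\,Q^*+E\ ,
\end{equation}
where $Q$ is unitary, $\rank E\leq\delta$, each $M_j$ has size at most $\delta$, and the blocks of each size lie on a curve of degree $\delta$.
\end{defn}

Banded block Toeplitz matrices have bounded type, being low-rank perturbations of block circulants. So do the matrices $\sum_jC_j\otimes H^j$, where $H$ is Hermitian and the $C_j$ are a bounded number of arbitrary small matrices. These include the stage equations of implicit Runge--Kutta methods for a symmetric operator.

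Algorithm \ref{algo} is the orthogonalization of a generalized Krylov sequence, as in \cite{EI,BDG}. The helpers enter only through their initial residues, so their own estimates need not be formed.

\begin{algorithm}[h]
\caption{\tt Cooperative three-term recurrence}
\label{algo}
\begin{algorithmic}[1]
\State $R_0:=(r\ \ R_{\rm help})$
\State $D_0:=$ orthonormal basis of $\range R_0$; \ $D_{-1}:=$ empty; \ $k:=0$
\While{$D_k$ is not empty}
\State $Z:=(AD_k\ \ A^*D_k)$ \Comment{two products per agent}
\State $Z\gets Z-D_k(D_k^*Z)-D_{k-1}(D_{k-1}^*Z)$
\State $D_{k+1}:=$ orthonormal basis of $\range Z$
\State $k\gets k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

Its search spaces are $F_k=\W_kR_0$. Indeed, both $A$ and $A^*$ map $F_{k-1}$ into $F_k$, so $Z$ is automatically orthogonal to $F_{k-1}$. In the basis produced, $A$ is block tridiagonal. The minimizer of $\|Ax-b\|$ on $x_0+F_k$ can therefore be updated by a QR factorization, as in MINRES \cite{PS}. If every $D_k$ has at most $p$ columns, this needs $O(p)$ stored vectors. For a general matrix, however, the number of columns doubles at each step.

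\begin{thm}[Classification]
\label{thMain}
\mbox{}
\begin{itemize}
\item[(A)] For every $\delta$ there is $p$ with the following property. If $A$ is of type $\delta$, there is a matrix $R_{\rm help}$, depending only on $A$, such that Algorithm \ref{algo} gives a three-term scheme with $p$ agents for every $r$.
\item[(B)] For every $p$ there is $\delta$ with the following property. If $(A,r)$ has a three-term scheme with $p$ agents for a dense set of $r$, then $A$ is of type $\delta$. It is enough that $\dim\W_kr\leq pk$ for these $r$ and all $k$.
\item[(C)] For all $p,m,g$ there is $\delta$ with the following property. If the eigenspaces of $A$ have dimension at most $g$, and $(A,r)$ has a scheme with $p$ agents and memory $m$ for a dense set of $r$, then $A$ is of type $\delta$.
\end{itemize}
\end{thm}

Thus a family of matrices has three-term schemes with boundedly many agents exactly when it has bounded type. For nonderogatory matrices, (C) and (A) show in addition that any multiple recursion, with helpers chosen in any way, can be replaced by Algorithm \ref{algo} with fixed helpers.

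The parameter $g$ cannot be omitted from (C). Let
\[
A=I+N,\qquad N=\begin{pmatrix}0&I&C\\0&0&I\\0&0&0\end{pmatrix}.
\]
All Krylov spaces have dimension at most $3$, so one agent with memory $3$ suffices. On the other hand, $N^2N^{*2}NN^{*2}=\diag(C,0,0)$. If $C$ is diagonal with its entries on a large square grid, then for generic $r$ the dimension of $\W_kr$ grows quadratically over a long range of $k$. By (A), the type is unbounded.

\begin{proof}[Proof of Theorem \ref{thMain} (A)]
Write $A=\hat A+E$ as in \eqref{type}, and let $R_{\rm help}$ be a basis of $\range E+\range E^*$. By induction on $k$, $\W_k(A)R_0=\W_k(\hat A)R_0$. As $R_0$ has at most $2\delta+1$ columns, it suffices to bound
\[
c_k\doteq\dim\W_{k+1}(\hat A)-\dim\W_k(\hat A)\ .
\]

On the blocks of size $s$, each entry of a word of length less than $k$ is a polynomial of degree less than $k$ in the $2s^2$ real coordinates. Reduce it by the equations of the curve, in a graded monomial order. The remaining monomials have at most one exponent $\geq\delta$, so there are at most $2s^2\delta^{2s^2-1}k$ of them. Hence $c_0+\dots+c_{k-1}\leq Ck$ for a bounded integer $C$. In particular, $c_\ell\leq\ell$ for some $1\leq\ell\leq2C$.

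Order the words by length and then lexicographically. Those whose value at $\hat A$ is not a linear combination of the values of smaller words form a set closed under taking subwords. This set has $c_k$ elements of length $k$. Bergman's lemma \cite[Lemma 2.4]{KL} states that if such a set has at most $\ell$ words of length $\ell$, it has at most $\ell^3$ words of each length $k\geq\ell$. For $k<\ell$ we have $c_k\leq C(k+1)\leq 2C^2$. Therefore $c_k\leq8C^3$ for all $k$.
\end{proof}

\section{Proof of Necessity}
\label{se4}

Two of the steps use ultraproducts to obtain bounds independent of $n$. Fix a nonprincipal ultrafilter on $\mathbb N$, and let $\bR$ and $\bC=\bR(i)$ be the ultrapowers of $\R$ and $\C$. The field $\bR$ is real closed and $\bC$ is algebraically closed. By \L o\'s's theorem, a finite system of equations, inequalities and rank bounds holds in an ultraproduct exactly when it holds for almost all indices.

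Besides standard commutative algebra and the Tarski--Seidenberg theorem \cite{BCR}, we use three published results.
\begin{itemize}
\item \emph{Small--Stafford--Warfield} \cite{SSW}. A finitely generated semiprime algebra over a field, of Gelfand--Kirillov dimension at most one, is a finitely generated module over its center. The hypothesis on the dimension holds if the words of length less than $k$ in the generators span a space of dimension $O(k)$.
\item \emph{Tsen} \cite{GS}. A central simple algebra over a function field $K$ in one variable over an algebraically closed field is a full matrix algebra over $K$.
\item \emph{Witt} \cite{Wi,ELP}. Let $F$ be a function field in one variable over a real closed field. A quadratic form over $F$ in at least three variables, with no nontrivial zero, is definite for some ordering of $F$.
\end{itemize}

\subsection{A Hermitian matrix that almost commutes with $A$}

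The first lemma is a known fact on locally linearly dependent operators, going back to Amitsur; see \cite{BS}.

\begin{lem}[From one vector to low rank]
\label{lemLoc}
Let $\theta\mapsto L_\theta\in\C^{n\times n}$ be linear on a space of dimension $e$. For $r$ in an open dense set, $L_\theta r=0$ implies $\rank L_\theta\leq e$.
\end{lem}

\begin{proof}
Take $r$ in the open dense set on which $\Omega=\{L_\theta r\}_\theta$ has maximal dimension, and let the vectors $L_{\theta_j}r$ form a basis of $\Omega$. Suppose $L_\theta r=0$ and $L_\theta v\notin\Omega$. For small $\varepsilon\neq0$, the vectors $L_{\theta_j}(r+\varepsilon v)$ together with $L_\theta(r+\varepsilon v)=\varepsilon L_\theta v$ are independent. This contradicts maximality, so $\range L_\theta\subset\Omega$.
\end{proof}

\begin{lem}[A central element]
\label{lemCenter}
Under the hypotheses of (B) or (C), there are a Hermitian linear combination of words $T$, words $W_1=I,W_2,\dots,W_e$, and polynomials $\gamma^{(i)}_{ba}$ such that $e$, the degrees of these polynomials, and the ranks of
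\begin{equation}
\label{defects}
TH_i-H_iT,\qquad H_iW_a-\sum_{b=1}^e\gamma^{(i)}_{ba}(T)W_b\qquad(i=1,2,\quad 1\leq a\leq e)
\end{equation}
are all bounded.
\end{lem}

\begin{proof}
Otherwise there are matrices $A_j$, all satisfying the hypothesis with the same parameters, such that the conclusion with bound $j$ fails for $A_j$. Let $\mathcal Q$ be the ultraproduct of their full matrix algebras, divided by the ideal of sequences of bounded rank. Let $\mathsf a\in\mathcal Q$ be the class of $(A_j)$, and let $\mathcal A$ be the unital $\bC$-algebra generated by $\mathsf a$ and $\mathsf a^*$. If $\mathcal Q=0$, the sizes are bounded for almost all $j$, and $T=0$, $e=1$ gives a contradiction. So assume $\mathcal Q\neq0$.

\noindent$\bullet$ \emph{Linear growth under (B).}
A three-term scheme has $\W_kr\subset F_k$, so $\dim\W_kr\leq pk$. By Lemma \ref{lemLoc}, any $pk+1$ words of length less than $k$ have a nontrivial combination of rank at most $pk+1$. They are therefore dependent in $\mathcal A$.

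\noindent$\bullet$ \emph{Linear growth under (C).}
By \eqref{scheme} and induction on the length $\ell$ of a word $W$, the vectors $v\in F_k$ with $Wv\in F_k$ form a subspace of codimension at most $\ell\max(p,m)$ in $F_k$. Fix any $p+1$ words $W_0,\dots,W_p$, and consider the linear map
\[
(f_0,\dots,f_p)\longmapsto\sum_aW_af_a(A)r,\qquad\deg f_a<k\ .
\]
Its domain has dimension $(p+1)k$. A subspace whose codimension is bounded independently of $k$ is mapped into $F_k$, and $\dim F_k\leq pk$. So the map has a nonzero kernel for some $k$ depending only on $p$, $m$ and the words. Lemma \ref{lemLoc} now gives $\sum_aW_af_a(\mathsf a)=0$ in $\mathcal Q$, with $f_a\in\bC[z]$ not all zero.

For $f\neq0$, the kernel of $f(A_j)$ has dimension at most $g\deg f$. Hence every nonzero polynomial in $\mathsf a$ is invertible in $\mathcal Q$, and $\mathcal Q$ is a right vector space over $\bC(z)$. We have shown that the words span a subspace of dimension $p'\leq p$. Left multiplication on this subspace, which contains $1$, embeds $\mathcal A$ in $\bC(z)^{p'\times p'}$. Clearing the denominators of the two generators shows that $\mathcal A$ has at most linear growth.

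\noindent$\bullet$ \emph{The center.}
The algebra $\mathcal A$ is semiprime. Indeed, $x\mathcal Ax=0$ gives $xx^*x=0$, and then $x=0$ because $\rank MM^*M=\rank M$ for every matrix $M$. By \cite{SSW}, $\mathcal A$ is a finite module over its center, which is finitely generated by the Artin--Tate lemma.

The center is the complexification of its self-adjoint part, a finitely generated commutative $\bR$-algebra of Krull dimension at most one. Noether normalization gives a central $t=t^*$ such that $\mathcal A$ is a finite module over $\bC[t]$. Choose words $W_1=I,\dots,W_e$ that generate this module, and represent $t$ by a Hermitian combination of words. For suitable polynomials, the expressions \eqref{defects} then vanish in $\mathcal Q$. So the conclusion holds with one bound for almost all $j$, a contradiction.
\end{proof}

\subsection{Invariant Lagrangian subspaces of low degree}

Let $J=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$ have size $2\nu$, and equip $\C(z)^{2\nu}$ with the Hermitian form $i\,\tilde\eta^\sharp J\eta$. A subspace is \emph{isotropic} if it is contained in its orthogonal complement, and \emph{Lagrangian} if it is equal to it. The next lemma is in the spirit of Cassels' theorem on small zeros of quadratic forms \cite{Ca}.

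\begin{lem}[Reduction of the degree]
\label{lemLag}
For all $\nu,\ell$ there is $d\geq1$ with the following property. Let $G_1,G_2\in\C[z]^{2\nu\times2\nu}$ have degree at most $\ell$ and satisfy $G_i^\sharp J=JG_i$. If they have a common invariant Lagrangian subspace, then they have one with a basis of polynomial vectors of degree at most $d$.
\end{lem}

\begin{proof}
Take an ultraproduct of counterexamples for $d=1,2,\dots$. Put $\Bbbk_0=\bR(z)$ and $\Bbbk=\bC(z)$. Let $\tilde\Bbbk_0\supset\Bbbk_0$ and $\tilde\Bbbk\supset\Bbbk$ be the ultrapowers of $\R(z)$ and $\C(z)$. The matrices $G_i$ are defined over $\Bbbk$ and have an invariant Lagrangian subspace $\mathcal L$ over $\tilde\Bbbk$. By \L o\'s's theorem, it suffices to find one over $\Bbbk$.

\noindent$\bullet$ \emph{Two properties of the extension.}
First, $\Bbbk$ is algebraically closed in $\tilde\Bbbk$. Indeed, by the rational root theorem, a rational function satisfying a nonzero polynomial equation whose coefficients have bounded degree has bounded degree itself. As the characteristic is zero, $K\otimes_\Bbbk\tilde\Bbbk$ is a field for every finite extension $K$ of $\Bbbk$.

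Second, every ordering of $\Bbbk_0$ extends to $\tilde\Bbbk_0$. For this we must check that $\sum f_ju_j^2=0$, with finitely many positive $f_j\in\Bbbk_0$ and with $u_j\in\tilde\Bbbk_0$, forces all $u_j=0$. By the Tarski principle, the $f_j$ take positive values at a common point of $\bR$. For almost every index they are then positive on a real interval, on which all $u_j$ must vanish. So $u_j=0$.

\noindent$\bullet$ \emph{Passage to the commutant.}
Let $L\subset\Bbbk^{2\nu}$ be a maximal invariant isotropic subspace. We must show that $\mathcal B=L^\perp/L$ is zero. Suppose it is not.

The space $\mathcal B$ has no nonzero invariant isotropic subspace. If $S\subset\mathcal B$ is invariant, then so is $S^\perp$, and hence $S\cap S^\perp=0$. Thus $\mathcal B$ is a semisimple module. The algebra $\mathcal E$ of its endomorphisms commuting with $G_1,G_2$ is semisimple and closed under adjoints. Moreover,
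\begin{equation}
\label{aniso}
x\in\mathcal E,\quad x^*x=0\quad\Longrightarrow\quad x=0\ ,
\end{equation}
because the range of such an $x$ is invariant and isotropic.

Over $\tilde\Bbbk$, the image of $\mathcal L\cap L^\perp$ is a nonzero invariant Lagrangian subspace of $\mathcal B\otimes\tilde\Bbbk$. This module is still semisimple, so the subspace has an invariant complement. The corresponding projector is a nonzero $x\in\mathcal E\otimes\tilde\Bbbk$ with $x^*x=0$.

\noindent$\bullet$ \emph{Passage to a quadratic form.}
By \eqref{aniso}, each minimal central idempotent of $\mathcal E$ is self-adjoint. We may therefore restrict to a simple factor in which $x$ has a nonzero component. Its center is $K=F(i)$, where the field $F$ of self-adjoint central elements is finite over $\Bbbk_0$. By Tsen's theorem, the factor is $K^{s\times s}$. Its involution is the adjoint for a Hermitian form \cite[\S2]{KMRT}, which we diagonalize as
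\[
h(\xi)=\sum_{j=1}^sd_j\bar\xi_j\xi_j,\qquad d_j\in F\setminus\{0\}\ .
\]
By \eqref{aniso}, $h$ has no nontrivial zero over $K$. A nonzero column of $x$ is a zero of $h$ over the field $\tilde K=K\otimes_\Bbbk\tilde\Bbbk$. In particular $s\geq2$.

As a quadratic form over $F$, $h$ has $2s\geq4$ variables. By Witt's theorem, all $d_j$ have the same sign for some ordering of $F$. Restrict this ordering to $\Bbbk_0$ and extend it to $\tilde\Bbbk_0$. The ordered algebraic extension $F$ of $\Bbbk_0$ then embeds in the real closure of $\tilde\Bbbk_0$. This orders the field $\tilde F=F\otimes_{\Bbbk_0}\tilde\Bbbk_0$ compatibly with $F$. Hence $h$ is definite over $\tilde K=\tilde F(i)$, which contradicts the existence of a zero.
\end{proof}

\subsection{Splitting into blocks}

The argument below uses boundary conditions that depend on the eigenvalue, a classical device in the extension theory of symmetric operators. Attaching small matrix functions to almost Hermitian commuting operators is also the idea behind Liv\v sic's theory of vessels \cite{LKMV}.

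\begin{proof}[Proof of Theorem \ref{thMain} (B) and (C)]
Take the data of Lemma \ref{lemCenter}. Let $U_0$ be the sum of the ranges of the matrices \eqref{defects}, and let $U=\sum_aW_aU_0\supset U_0$. The dimension $\nu$ of $U$ is bounded. By \eqref{defects}, $H_iU\subset\sum_{j\leq\ell}T^jU$ for a bounded $\ell$. Since $TH_i-H_iT$ has range in $U$, the space
\[
V\doteq\sum_{j\geq0}T^jU
\]
is invariant under $H_1$ and $H_2$. So is $V^\perp$.

\medskip
\noindent$\bullet$ \emph{Step 1: the complement of $V$.}
The matrices \eqref{defects} preserve $V^\perp$ and have range in $V$, so they vanish on $V^\perp$. Split $V^\perp$ orthogonally into minimal subspaces invariant under $H_1,H_2$. On each of them $T$ is a real scalar $z$. For any nonzero $v$ in such a subspace, the vectors $W_av$ span an invariant subspace containing $v$, hence all of it. On this subspace, $(H_1,H_2)$ is therefore a quotient of the pair of $e\times e$ matrices $(\gamma^{(1)}(z),\gamma^{(2)}(z))$.

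In Steps 2--6 all operators are restricted to $V$, which we may assume nonzero. Put $n'=\dim V$.

\medskip
\noindent$\bullet$ \emph{Step 2: inputs and outputs.}
Let the columns of $\Phi$ be an orthonormal basis of $U$. For real $z$, consider the solutions of
\begin{equation}
\label{io}
(T-z)v=\Phi u,\qquad y=\Phi^*v,\qquad\text{and put }\eta=\begin{pmatrix}u\\y\end{pmatrix}\in\C^{2\nu}\ .
\end{equation}
An eigenvector of $T$ that is orthogonal to $U$ is orthogonal to $V$. Hence $\eta=0$ implies $v=0$, and the solutions at a given $z$ form a space of dimension at most $2\nu$. For solutions at $z$ and $\tilde z$, the symmetry of $T$ gives
\begin{equation}
\label{green}
(\tilde z-z)\,\tilde v^*v=\tilde y^*u-\tilde u^*y=\tilde\eta^*J\eta\ .
\end{equation}

Let $H$ be $H_1$ or $H_2$. Write $TH-HT=\Phi\sigma\Phi^*$ with $\sigma^*=-\sigma$, and $H\Phi=\sum_{j\leq\ell}T^j\Phi\alpha_j$. With $\alpha(z)=\sum_j\alpha_jz^j$, there is a polynomial matrix $N(z)$ of degree at most $\ell$ such that
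\begin{equation}
\label{defN}
(T-z)N(z)=H\Phi-\Phi\alpha(z)\ .
\end{equation}
Define
\[
\beta=N^\sharp\Phi-\Phi^*N,\qquad G=\begin{pmatrix}\alpha&\sigma\\ \beta&\alpha^\sharp\end{pmatrix},\qquad v^+=Hv-N(z)u\ .
\]
As $\beta^\sharp=-\beta$ and $\sigma^*=-\sigma$, we have $G^\sharp J=JG$. From \eqref{defN} and its adjoint,
\[
(T-z)v^+=\Phi(\alpha u+\sigma y),\qquad\Phi^*v^+=\beta u+\alpha^\sharp y\ .
\]
Thus $(v^+,G(z)\eta)$ is again a solution of \eqref{io}.

Differentiating \eqref{defN} gives $N=(T-z)N'+\Phi\alpha'$. For two solutions at the same $z$, it follows that
\begin{equation}
\label{sym1}
\begin{split}
\tilde v^*v^+-(\tilde v^+)^*v&=\tilde u^*N^*v-\tilde v^*Nu\\
&=\tilde u^*\beta'u+\tilde u^*(\alpha')^*y-\tilde y^*\alpha'u=-\tilde\eta^*JG'(z)\eta\ .
\end{split}
\end{equation}
We write $G_1,G_2$ for the matrices $G$ belonging to $H_1,H_2$.

\medskip
\noindent$\bullet$ \emph{Step 3: closing the loop.}
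Off the spectrum of $T$, the vectors $\eta$ in \eqref{io} form the graph of the transfer function $\Phi^*(T-z)^{-1}\Phi$. This graph is Lagrangian, and by Step 2 it is invariant under $G_1$ and $G_2$. Its degree may be as large as $n'$. Lemma \ref{lemLag} provides another invariant Lagrangian subspace, with a polynomial basis of bounded degree $d$:
\[
\Lambda(z)=\begin{pmatrix}B(z)\\C(z)\end{pmatrix}\in\C[z]^{2\nu\times\nu},\qquad B^\sharp C=C^\sharp B,\qquad G_i\Lambda=\Lambda S_i\ .
\]
At a real point where $\Lambda$ has full rank, $(B+iC)^*(B+iC)=B^*B+C^*C$ is positive definite. We can therefore choose a real $c$ such that $B_c=B+cC$ has a determinant that is not identically zero. Call a real $z$ \emph{regular} if $B_c(z)$ is invertible. At most $\nu d$ real points are not regular. At regular points $\Lambda$ has full rank and the rational matrices $S_i$ have no pole.

For regular $z$, impose the feedback $\eta=\Lambda(z)\xi$ and set
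\[
E_z=\{(v,\xi):(T-z)v=\Phi B(z)\xi,\ \ \Phi^*v=C(z)\xi\}\ .
\]
By Step 2, the maps $\tau_i(v,\xi)=(v^+,S_i(z)\xi)$, with $v^+$ formed from $H_i$, preserve $E_z$. The map $(v,\xi)\mapsto\Lambda(z)\xi$ is injective on $E_z$ and intertwines $\tau_i$ with $G_i(z)$.

\medskip
\noindent$\bullet$ \emph{Step 4: a corrected inner product.}
As $\Lambda$ is Lagrangian,
\[
\Theta(\tilde z,z)=\frac{\Lambda(\tilde z)^*J\Lambda(z)}{\tilde z-z}
\]
is a polynomial of degree less than $d$ in each real variable, and $\Theta(z,\tilde z)^*=\Theta(\tilde z,z)$. On the external direct sum of the spaces $E_z$, define a Hermitian form by
\begin{equation}
\label{form}
[(v,\xi),(\tilde v,\tilde\xi)]=\tilde v^*v-\tilde\xi^*\Theta(\tilde z,z)\xi,\qquad(v,\xi)\in E_z,\quad(\tilde v,\tilde\xi)\in E_{\tilde z}\ .
\end{equation}
By \eqref{green}, different spaces $E_z$ are orthogonal for this form. Moreover,
\[
\Theta(\tilde z,z)S_i(z)-S_i(\tilde z)^*\Theta(\tilde z,z)=-\Lambda(\tilde z)^*J\,\frac{G_i(\tilde z)-G_i(z)}{\tilde z-z}\,\Lambda(z)\ .
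\]
Letting $\tilde z\to z$ and comparing with \eqref{sym1}, we find that $\tau_1$ and $\tau_2$ are self-adjoint for \eqref{form}.

For an element $w=(v_z,\xi_z)_z$ of the direct sum, put $\iota w=\sum_zv_z\in V$. Then
\begin{equation}
\label{mom}
[w,w]=\|\iota w\|^2\qquad\text{whenever}\qquad\sum_zz^j\xi_z=0\quad(0\leq j<d)\ .
\end{equation}
These are $\nu d$ linear conditions, so a negative definite subspace has dimension at most $\nu d$. By orthogonality, at most $\nu d$ of the spaces $E_z$ contain a negative vector. Call a regular $z$ \emph{good} if the form is positive semidefinite on $E_z$. All but at most $2\nu d$ real points are good.

\medskip
\noindent$\bullet$ \emph{Step 5: the good solutions almost span $V$.}
For real $z$, consider the Hermitian matrix
\[
\mathcal M(z)=\begin{pmatrix}T+c\Phi\Phi^*-z&-\Phi B_c(z)\\-B_c(z)^*\Phi^*&B_c(z)^*C(z)\end{pmatrix}.
\]
Its kernel is $E_z$ when $z$ is regular. It has at least $n'$ positive eigenvalues for $z\ll0$, and at most $\nu$ for $z\gg0$.

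Let $\mu(z)$ be its generic rank minus its rank at $z$. The number of positive eigenvalues is constant on intervals where $\mu=0$, and it changes by at most $\mu(z)$ across a point $z$. Hence
\[
\sum_{z\in\R}\mu(z)\geq n'-\nu\ .
\]

Let $V'$ be the span of the $v$-components of all kernels at real points. The restriction of $\mathcal M(z)$ to $V'\oplus\C^\nu$ has the same kernels, and so the same drops of rank. Take a minor of this restriction that is not identically zero and has the largest possible order. It vanishes to order at least $\mu(z)$ at each real $z$. Its degree is at most $\dim V'+3\nu d$, because entries of degree greater than one occur only in the last $\nu$ rows and columns. Therefore
\[
\dim V'\geq n'-\nu-3\nu d\ .
\]
Every kernel vector satisfies $(T-z)v\in U$, so each point that is not good contributes at most $2\nu$ dimensions to $V'$. Consequently, there is a finite set $\mathcal Z$ of good points such that, for $\mathcal S=\bigoplus_{z\in\mathcal Z}E_z$, the subspace $\iota\mathcal S$ has bounded codimension in $V$.

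\medskip
\noindent$\bullet$ \emph{Step 6: the unitary similarity.}
The form \eqref{form} is positive semidefinite on $\mathcal S$. Let $\pi:\mathcal S\to\hat V$ be the quotient by its null vectors. Then $\hat V$ is the orthogonal sum of the spaces $\pi E_z$. The $\tau_i$ induce Hermitian operators $\hat H_i$ that preserve each summand. By Step 3, the pair $(\hat H_1,\hat H_2)$ splits orthogonally into irreducible blocks, each similar to a subquotient of $(G_1(z),G_2(z))$ for some real $z$.

Write $\equiv$ for equality up to bounded rank. Let $\mathcal S_0\subset\mathcal S$ be defined by the conditions in \eqref{mom}. There $\|\iota w\|=\|\pi w\|$, so $\iota w\mapsto\pi w$ is an isometry of $\iota\mathcal S_0$ onto $\pi\mathcal S_0$. Extend it by zero on the orthogonal complement to a map $\Psi:V\to\hat V$. The kernel and cokernel of $\Psi$ have bounded dimension, and $\Psi\iota\equiv\pi$.

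Also $\iota\tau_i\equiv H_i\iota$, since all vectors $N(z)u$ lie in the span of the columns of the coefficients of $N$. Hence
\[
\Psi H_i\iota\equiv\Psi\iota\tau_i\equiv\pi\tau_i=\hat H_i\pi\equiv\hat H_i\Psi\iota\ ,
\]
and Step 5 gives $\Psi H_i\equiv\hat H_i\Psi$.

The dimensions of $V$ and $\hat V$ differ by a bounded amount. Make them equal by deleting boundedly many blocks from $\hat V$ and adding boundedly many zero blocks of size one. Then $\Psi$ is still isometric on a subspace of bounded codimension, where it agrees with a unitary map. So, up to bounded rank, $A|_V$ is unitarily similar to the block diagonal matrix $\hat H_1+i\hat H_2$.

\medskip
\noindent$\bullet$ \emph{Step 7: the blocks lie on a curve.}
Put $\Gamma_i=\diag(\gamma^{(i)},G_i,0)$. These polynomial matrices have bounded size and degree. By Steps 1 and 6, $A$ has a decomposition \eqref{type} with $E$ of bounded rank, in which every block $M$ has the following property for some real $z$:
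\begin{quote}
the pair $\big(\frac{M+M^*}2,\frac{M-M^*}{2i}\big)$ is irreducible and similar to a subquotient of $(\Gamma_1(z),\Gamma_2(z))$.
\end{quote}
In particular, the blocks have bounded size. Changing $Q$, we may assume that each $M$ is the lexicographically smallest point of its compact unitary orbit.

For each size $s$, let $\Sigma_s\subset\R\times\C^{s\times s}$ be the set of all pairs $(z,M)$ with these two properties. It is semialgebraic. Similar pairs of Hermitian matrices are unitarily similar, by the polar decomposition. The Jordan--H\"older theorem then shows that $\Sigma_s$ has finitely many points over each $z$. Thus $\dim\Sigma_s\leq1$, and its projection on any plane of two real coordinates of $M$ has empty interior.

Eliminate quantifiers, treating the coefficients of $\Gamma_1,\Gamma_2$ as parameters. The projection is then described by the signs of boundedly many polynomials of bounded degree. Having empty interior, it lies in the zero set of the product of those polynomials that are not identically zero for the given parameters. This product is the required equation.
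\end{proof}

\section{Number of Agents for Normal Matrices}
\label{se5}

For normal matrices the number of agents can be found exactly, and products with $A^*$ are needed only to initialize the helpers.

\begin{thm}[Agents and the degree of the curve]
\label{thNormal}
Let $A$ be normal.
\begin{itemize}
\item Suppose that a nonzero polynomial $P(z,w)$, of degree at most $p$ in each variable, satisfies $P(\lambda,\bar\lambda)=0$ for all but $q$ of the distinct eigenvalues. Then, for every $r$, the block Krylov spaces of $A$ and $R_0=(r\ \ A^*r\ \cdots\ A^{*(p-1)}r)$ form a scheme with $p$ agents and memory $p+q$.
\item Conversely, suppose that $(A,r)$ has a scheme with $p$ agents and memory $m$, for one $r$ with a nonzero component in every eigenspace. Then such a polynomial exists, with $q=\big(p+\frac12mp(p+1)\big)^2$.
\end{itemize}
\end{thm}

For example, a spectrum on a noncircular ellipse can be handled by two agents. It cannot be handled by one agent with memory $m$ once there are more than $(m+1)^2+4$ distinct eigenvalues.

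\begin{proof}
\noindent$\bullet$ After multiplying by a power of $w$, write $P=\sum_{j\leq p}P_j(z)w^j$ with $P_p\neq0$. Let $h(z)$ have degree $q$ and vanish at the exceptional eigenvalues, so that $h(A)P(A,A^*)=0$. We have
\[
A^*F_k\subset F_k+\{f(A)A^{*p}r:\deg f<k\}\ .
\]
If $f=hP_pu$ with $\deg u<k-p-q$, then
\[
f(A)A^{*p}r=-\sum_{j<p}(hP_ju)(A)A^{*j}r\in F_k\ .
\]
These $f$ form a subspace of codimension at most $p+q$ among the polynomials of degree less than $k$.

\noindent$\bullet$ Let $k=\frac12mp(p+1)+1$. The polynomials $f_j$ of degree less than $k$ with $A^{*j}f_j(A)r\in F_k$ form a space of dimension at least $k-jm$. Since
\[
\sum_{j=0}^p(k-jm)=pk+1>\dim F_k\ ,
\]
there is a nonzero $\tilde P=\sum_{j\leq p}f_j(z)w^j$ with $\tilde P(A,A^*)r=0$.

Both $\tilde P(z,w)$ and $\overline{\tilde P(\bar w,\bar z)}$ vanish at all points $(\lambda,\bar\lambda)$. Their greatest common divisor $P$ has degree at most $p$ in each variable. The two cofactors are coprime and have total degree at most $k-1+p$. By B\'ezout's theorem, they have at most $(k-1+p)^2=q$ common zeros.
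\end{proof}

The classification also has a consequence that does not mention algorithms. Elek and Grabowski \cite{EG} proved that Hermitian matrices whose commutator has rank $o(n)$ are within rank $o(n)$ of commuting matrices. On a curve, the correction can be taken of bounded rank.

\begin{cor}[Almost normal matrices on a curve]
Let $P\neq0$ be a polynomial in two variables of degree at most $d$. If $AA^*-A^*A$ and $P(A,A^*)$ have rank at most $\rho$, for some order of the factors in $P$, then $A$ differs from a normal matrix by a matrix whose rank is bounded in terms of $d$ and $\rho$.
\end{cor}

\begin{proof}
Let $U$ be spanned by $r$ and the ranges of the two matrices. Modulo $\W_kU$, the letters of a word of length $k$ applied to $U$ may be reordered freely, and monomials divisible by the leading monomial of $P$, in a graded order, may be eliminated. At most $d$ monomials of each degree remain. Hence $\dim\W_kr\leq(2\rho+1)dk$.

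By Theorem \ref{thMain} (B), $A$ has a decomposition \eqref{type} with bounded $\delta$. The commutator of the block diagonal part with its adjoint has rank at most $\rho+4\delta$, so at most that many blocks are nonnormal. Replace these blocks by zero.
\end{proof}

\section{Concluding Remarks}
\label{se6}

Cooperation enlarges the Faber--Manteuffel class in exactly three ways. The line becomes an algebraic curve, the eigenvalues become small matrices, and a perturbation of low rank is allowed. For nonderogatory matrices, no choice of helpers or of matrix gains in a scheme goes further while the number of agents and the memory stay bounded.

Three questions are left open. The bounds in Theorem \ref{thMain} (B) and (C) come from ultraproducts and are not explicit, and we do not know whether they are polynomial, as they are in Theorem \ref{thNormal}. Algorithm \ref{algo} uses products with $A^*$; the necessary condition applies to methods that avoid them, but we have not determined which nonnormal matrices of bounded type admit such a method. Finally, the rank decisions in Algorithm \ref{algo} need an analysis in finite precision.

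\begin{thebibliography}{99}
\small
\bibitem{BM} T.~Barth, T.~Manteuffel, Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions, \emph{SIAM J. Matrix Anal. Appl.} 21 (2000).
\bibitem{BMV} B.~Beckermann, C.~Mertens, R.~Vandebril, On a fast Arnoldi method for BML matrices, arXiv:1702.00671.
\bibitem{BDG} R.~Bevilacqua, G.~M.~Del Corso, L.~Gemignani, Block tridiagonal reduction of perturbed normal and rank structured matrices, \emph{Linear Algebra Appl.} 439 (2013).
\bibitem{BBNP} A.~Bhaya, P.-A.~Bliman, G.~Niedu, F.~Pazos, A cooperative conjugate gradient method for linear systems permitting multithread implementation of low complexity, arXiv:1204.0069.
\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BS} M.~Bre\v sar, P.~\v Semrl, On locally linearly dependent operators and derivations, \emph{Trans. Amer. Math. Soc.} 351 (1999).
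\bibitem{Ca} J.~W.~S.~Cassels, Bounds for the least solutions of homogeneous quadratic equations, \emph{Proc. Cambridge Philos. Soc.} 51 (1955).
\bibitem{EG} G.~Elek, \L.~Grabowski, Almost commuting matrices with respect to the rank metric, \emph{Groups Geom. Dyn.} 15 (2021).
\bibitem{ELP} R.~Elman, T.~Y.~Lam, A.~Prestel, On some Hasse principles over formally real fields, \emph{Math. Z.} 134 (1973).
\bibitem{EI} L.~Elsner, Kh.~D.~Ikramov, On a condensed form for normal matrices under finite sequences of elementary unitary similarities, \emph{Linear Algebra Appl.} 254 (1997).
\bibitem{FM} V.~Faber, T.~Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, \emph{SIAM J. Numer. Anal.} 21 (1984).
\bibitem{GS} P.~Gille, T.~Szamuely, \emph{Central Simple Algebras and Galois Cohomology}, Cambridge University Press, 2006.
\bibitem{Gr} W.~B.~Gragg, Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle, \emph{J. Comput. Appl. Math.} 46 (1993).
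\bibitem{Hu} M.~Huhtanen, Orthogonal polyanalytic polynomials and normal matrices, \emph{Math. Comp.} 72 (2003).
\bibitem{KMRT} M.-A.~Knus, A.~Merkurjev, M.~Rost, J.-P.~Tignol, \emph{The Book of Involutions}, AMS, 1998.
\bibitem{KL} G.~R.~Krause, T.~H.~Lenagan, \emph{Growth of Algebras and Gelfand--Kirillov Dimension}, revised edition, AMS, 2000.
\bibitem{LS} J.~Liesen, Z.~Strako\v s, On optimal short recurrences for generating orthogonal Krylov subspace bases, \emph{SIAM Review} 50 (2008).
\bibitem{LKMV} M.~S.~Liv\v sic, N.~Kravitsky, A.~S.~Markus, V.~Vinnikov, \emph{Theory of Commuting Nonselfadjoint Operators}, Kluwer, 1995.
\bibitem{OL} D.~P.~O'Leary, The block conjugate gradient algorithm and related methods, \emph{Linear Algebra Appl.} 29 (1980).
\bibitem{PS} C.~C.~Paige, M.~A.~Saunders, Solution of sparse indefinite systems of linear equations, \emph{SIAM J. Numer. Anal.} 12 (1975).
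\bibitem{RV} M.~Rinelli, R.~Vandebril, Block Krylov subspaces and orthogonal matrix polynomials: a structural correspondence with applications to unitary matrices, arXiv:2605.16954.
\bibitem{SSW} L.~W.~Small, J.~T.~Stafford, R.~B.~Warfield, Affine algebras of Gelfand--Kirillov dimension one are PI, \emph{Math. Proc. Cambridge Philos. Soc.} 97 (1985).
\bibitem{Wi} E.~Witt, Theorie der quadratischen Formen in beliebigen K\"orpern, \emph{J. Reine Angew. Math.} 176 (1937).
\end{thebibliography}

\end{document}
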